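# Spare Plans for the k-Adaptable Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the $k$-adaptable knapsack problem, $k$ packings are prepared in advance, and the best one is used once the profits are known. Under budgeted uncertainty, this problem is known to be inapproximable already for $k=2$. We ask what an algorithm can achieve if it may prepare a few spare packings while still being compared with the best list of $k$. For every fixed $k\ge2$ and nonnegative profits, one spare packing gives the ratio $2/3-\epsilon$. For fixed $\delta\in(0,1]$, the number of spare packings that is necessary and sufficient for the ratio $1/(1+\delta)$ is $\Theta(k\log(1+1/(k\delta)))$, independently of the number of items and of the budget. For $k=2$, two and three spare packings give the ratios $4/5-\epsilon$ and $8/9-\epsilon$. The constants $2/3$, $4/5$ and $8/9$ are best possible. All lower bounds assume $\mathsf P\ne\mathsf{NP}$.

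**Keywords** Robust Optimization; k-Adaptability; Knapsack Problem; Budgeted Uncertainty; Resource Augmentation

## 1 Introduction and Motivation

Min-max-min robustness, introduced by Buchheim and Kurtz [2], lets a decision maker prepare $k$ plans and choose among them after the scenario is revealed. Chassein [3] studies this concept for the budgeted uncertainty sets of Bertsimas and Sim [1], see also [4]. Exact algorithms are developed in [5], and discrete budgets are considered in [7].

Two results of [3] on the knapsack problem stand in sharp contrast. The problem with two plans decomposes into coordination problems, each of which has a PTAS. Nevertheless, it is NP-hard to decide whether the optimal value is positive. In the hard instances the two plans must contain every item between them, so a single missing item destroys the entire profit.

This suggests giving the algorithm a Plan C that holds the missing items. However, the adversary can now concentrate the profit on just these items, and it is unclear how much of the optimum can be recovered. We therefore ask: *how many spare plans does a polynomial-time algorithm need in order to come within a given factor of the best $k$ plans?*

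To our knowledge, this question has not been studied. With about as many plans as items, the problem reduces to the deterministic one [2], and approximation algorithms can be used in such reductions [10]. Kurtz [11] proves guarantees when the number of plans is close to the dimension or a fraction of it. Budgeted knapsack problems with a single plan are approximated in [8]. Our lists have constant length. We determine the required number of spare plans up to an absolute constant factor, and we find the exact approximation threshold for one spare plan.

Several ingredients are known. The enumeration of multipliers and of a threshold follows [1, 3]. Guessing large items and rounding a vertex of a linear program goes back at least to [6] and underlies the PTAS in [3]. Placing fractional items in additional bins is familiar from bin packing [9]. The main new device is a sequence of exchanges that passes free capacity from plans with small multipliers to plans with geometrically larger ones.

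### 1.1 Structure of this Paper

Section 2 reformulates the problem and computes $k$ almost optimal sets that are overloaded by only a few light items. Section 3 removes the overload with spare plans. The matching hardness results follow in Section 4, which ends with the main result, Theorem 4.4. Section 5 lists the remaining questions.

### 1.2 The Concept of Spare Plans

We are given $n$ items with integral weights $W\ge w_1\ge\dots\ge w_n\ge1$. A *plan* is a set $x\subseteq[n]$ with $w(x)\le W$. We identify sets with their incidence vectors. The uncertainty set is

$$\mathcal U=\Big\{\tilde c\in\mathbb R^n:\ \tilde c_i=c_i-\xi_id_i,\ \ \xi\in[0,1]^n,\ \ \sum_{i=1}^n\xi_i\le\Gamma\Big\},$$

where $0\le d_i\le c_i$ are rational and $\Gamma\in\{0,\dots,n\}$ is part of the input. The *value* of a list $L$ of plans is $\min_{\tilde c\in\mathcal U}\max_{x\in L}\tilde c^Tx$. It can be computed by linear programming. The largest value of a list of $k$ plans is denoted by $\mathrm{OPT}_k$.

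An *$(s,\beta)$-algorithm* is a polynomial-time algorithm that returns a list of at most $k+s$ plans with value at least $\beta\,\mathrm{OPT}_k$. Throughout, $k\ge2$, $s$ and all accuracy parameters are constants, on which the exponent of the running time may depend. We write $s(k,\delta)$ for the least $s$ for which an $(s,1/(1+\delta))$-algorithm exists, and we set

$$\Lambda(k,\delta)=k\log_2\Big(1+\frac1{k\delta}\Big).$$

## 2 Reformulation and Rounding

For $z\in\mathbb R^n_{\ge0}$ let

$$\Phi(z)=\min_{\tilde c\in\mathcal U}\tilde c^Tz=c^Tz-\max_{|I|=\Gamma}\sum_{i\in I}d_iz_i .$$

This function is nondecreasing, concave and positively homogeneous. If sets $x^j$ carry *multipliers* $a_j\ge0$, we call $z=\sum_ja_jx^j$ their *coverage*. By the minimax theorem, the value of a list equals

$$\max_{a\ge0,\ a\ne0}\ \frac{\Phi\big(\sum_ja_jx^j\big)}{\sum_ja_j}.\tag{1}$$

The usual dualization of $\Phi$ introduces a negative constant, which is why approximation guarantees are lost. We replace this constant by cardinality constraints.

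Fix positive multipliers $\alpha_1,\dots,\alpha_k$ with sum $1$, a number $\theta\ge0$ and an index $i^*\in\{0,\dots,n\}$. An *option* of item $i$ is a set $A\subseteq[k]$, which lists the plans that contain $i$. Write $\alpha(A)=\sum_{j\in A}\alpha_j$. The option is *marked* if $d_i\alpha(A)>\theta$, or if $d_i\alpha(A)=\theta$ and $i\le i^*$. Its *reward* is the nonnegative number

$$\rho_i(A)=\begin{cases}(c_i-d_i)\,\alpha(A)&\text{if the option is marked,}\\ c_i\,\alpha(A)&\text{otherwise.}\end{cases}$$

**Observation 2.1.** *Let every item $i$ receive an option $A_i$, and set $z_i=\alpha(A_i)$. If at least $\Gamma$ of these options are marked, then $\Phi(z)\ge\sum_i\rho_i(A_i)$. Equality holds if exactly $\Gamma$ are marked.*

Indeed, the $\Gamma$ largest values $d_iz_i$ can be chosen among the marked items.

Next, we restrict each item to a nonempty family $O_i$ of options. The item is *fixed* if $|O_i|=1$ and *free* otherwise. Its *type* $\tau(i)$ is the family of marked options in $O_i$. Let $T$ be a constant. A *frame* consists of $\alpha,\theta,i^*$, the families $O_i$, and nonnegative integers $g_\tau$ with sum $\Gamma$, one for each type, such that the following hold.

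- **(F1)** Every free item has the option $\emptyset$.
- **(F2)** If there are free items, then there are $T$ fixed items whose rewards are at least the reward of every option of every free item.
- **(F3)** Suppose a free item $i$ has options $A,B$ with $l\in A\setminus B$ and $j\in B\setminus A$. Then there are fixed items $i_1<\dots<i_T<i$ whose options alternate between containing $j$ but not $l$, and containing $l$ but not $j$.

A frame defines the linear program

$$\begin{aligned}\max\ &\sum_i\sum_{A\in O_i}\rho_i(A)\,y_{iA}&&&&\text{(LP)}\\ \text{s.t. }&\sum_{A\in O_i}y_{iA}=1&&\forall i\in[n]\\ &\sum_i\ \sum_{A\in O_i:\,j\in A}w_i\,y_{iA}\le W&&\forall j\in[k]\\ &\sum_{i:\,\tau(i)=\tau}\ \sum_{A\in\tau}y_{iA}=g_\tau&&\text{for all types }\tau\\ &y\ge0.\end{aligned}$$

**Lemma 2.2.** *For constants $T$ and $\epsilon>0$, one can list frames in polynomial time such that, for one of them, (LP) has an integral solution of value at least $\mathrm{OPT}_k/(1+\epsilon)$.*

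*Proof.* Take an optimal list and optimal multipliers $a$ in (1) with sum $1$. Let $N=\lceil k/\epsilon\rceil$, and obtain $\alpha$ by normalizing the integers $\lfloor Na_j\rfloor+1$. Then $\alpha\ge a/(1+\epsilon)$, and there are only constantly many candidates for $\alpha$.

Let $A_i$ be the option of item $i$ in the optimal list. Choose $\theta$ among the numbers $d_i\alpha(A_i)$, and choose $i^*$, such that exactly $\Gamma$ of these options are marked. By Observation 2.1, the total reward is at least $\mathrm{OPT}_k/(1+\epsilon)$.

We start with all options and delete some of them. Fixing item $i$ means keeping only $A_i$. First, fix the $\min(T,n)$ items of largest reward. For all other items, delete the options whose reward exceeds the smallest reward of these fixed items. This ensures (F2).

Second, scan the items in increasing order for each pair $j<l$. Search for an item with $A_i\cap\{j,l\}=\{j\}$, then for one with $A_i\cap\{j,l\}=\{l\}$, and continue alternately. Stop when $T$ items are found or the items are exhausted. Fix the items found. For each item passed over, delete all options of the kind that was being sought. A free item that retains both kinds must come after a completed scan, which ensures (F3).

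No $A_i$ is deleted, and $\emptyset$ is deleted only when an item is fixed, so (F1) holds. Let $g_\tau$ count the items of type $\tau$ for which $A_i$ is marked. The optimal list is then feasible for (LP).

The frame is determined by $\alpha,\theta,i^*$, constantly many items with their options, and constantly many integers $g_\tau\le n$. We enumerate these data and keep every choice that gives a frame. □

Set $q=k+2^{2^k}$. From now on we assume $T\ge q/\epsilon$.

**Lemma 2.3.** *Let $y$ be a vertex of (LP) with value $V$, and number the plans in any order. One can compute in polynomial time sets $J_l\subseteq x^l\subseteq[n]$, $l\in[k]$, with the following properties.*

1. *$\Phi(\sum_l\alpha_lx^l)\ge(1-\epsilon)V$, and the items that are integral in $y$ keep their options.*
2. *Each $x^l\setminus J_l$ is a plan, and $J_l$ consists of at most $q$ items, all fractional in $y$.*
3. *For each $i\in J_l$ there is a $j<l$ with $i\notin x^j$ such that $i$ is preceded by $T$ fixed items that lie alternately in $x^j\setminus x^l$ and $x^l\setminus x^j$. In particular, $J_1=\emptyset$.*

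*Proof.* The vertex has at most $n+q$ positive entries. Hence at most $q$ items are fractional. They are free, and by (F2) each contributes at most $V/T$ to the objective.

Consider a nonempty type $\tau$. Let $h_\tau$ be the total value of $y$ on the marked options of the fractional items of this type. It is an integer, because $g_\tau$ is one. Let $A_\tau$ be the member of $\tau$ with the lexicographically smallest incidence vector. Give the option $A_\tau$ to the $h_\tau$ lightest fractional items of type $\tau$, and call them *selected*. All remaining fractional items receive $\emptyset$. Together with the integral items, this defines $x^1,\dots,x^k$. At least $\Gamma$ options are marked, and the reward is at least $V-qV/T$. Observation 2.1 gives the first property.

Let $J_l$ consist of the selected items in $x^l$ whose type has a member that avoids $l$. If instead all members of $\tau$ contain $l$, then the fractional items of type $\tau$ load plan $l$ in $y$ with at least the weight of the $h_\tau$ lightest of them. Summing over these types shows that $w(x^l\setminus J_l)\le W$.

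Finally, let $i\in J_l$ have type $\tau$, and choose $B\in\tau$ with $l\notin B$. Let $j$ be the first index at which $A_\tau$ and $B$ differ. Lexicographic minimality gives $j\in B\setminus A_\tau$. Since $l\in A_\tau\setminus B$, we have $j<l$, and (F3) applies. □

## 3 Algorithms with Spare Plans

All algorithms try every frame of Lemma 2.2 and return the best list found. It therefore suffices to analyze the frame promised by that lemma.

### 3.1 Passing on Free Capacity

For sets of items, $D<D'$ means that every item of $D$ precedes every item of $D'$, and hence is at least as heavy. Let $|J|\le p$. A *relay* for $J$ is a sequence of *blocks*

$$D_1<\dots<D_r<J,\qquad |D_t|=2^{r-t}p .$$

*Move $t$* replaces a set $x\supseteq D_t$ by $(x\setminus D_t)\cup D_{t+1}\cup\dots\cup D_r$.

**Lemma 3.1.** *Each move lowers the weight by at least $w(J)$. If some plan contains $\kappa2^rp$ items that precede all blocks and $J$, then $w(D_1\cup\dots\cup D_r\cup J)\le W/\kappa$.*

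*Proof.* For $0\le t\le r$, the set $D_{t+1}\cup\dots\cup D_r\cup J$ has at most $2^{r-t}p$ items. For $t\ge1$, none of them is heavier than an item of $D_t$. For $t=0$, compare them with the given items of the plan. □

**Lemma 3.2.** *In Lemma 2.3, let $T\ge2(r+1)k2^rq$. For each $l$ with $J_l\ne\emptyset$, one can choose a partner $j<l$ and a relay for $J_l$ of any prescribed length at most $r$. Each block can be prescribed to lie in $x^l\setminus x^j$ or in $x^j\setminus x^l$. Different relays use disjoint blocks, and the blocks of relay $l$ together with $J_l$ weigh at most $W/k$.*

*Proof.* Apply the third property of Lemma 2.3 to the first item of $J_l$. Cut the alternating sequence into $r+1$ consecutive segments, each with at least $k2^rq$ items of either kind. The first segment has that many items in the plan $x^l\setminus J_l$, so Lemma 3.1 with $p=q$ gives the weight bound. Choose $D_t$ in segment $t+1$, avoiding the at most $(k-1)2^rq$ items used by other relays. □

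### 3.2 Arbitrary k

**Theorem 3.3.** *For every fixed $k\ge2$ and $\delta>0$ we have $s(k,\delta)\le2\Lambda(k,\delta)+1$. Moreover, there is a $(1,2/3-\epsilon)$-algorithm for every fixed $\epsilon>0$.*

*Proof.* Number the plans so that $\alpha_1\ge\dots\ge\alpha_k$, and round an optimal vertex of (LP) by Lemma 2.3. Represent the multiplier $\alpha_l$ by an interval $I_l$ of that length, every point of which initially carries the set $x^l$. We modify these sets on subintervals, so that the coverage of an item is the total length on which it is carried.

Let $\sigma>0$ be a rational constant. For each $l$ with $J_l\ne\emptyset$, let $r_l\ge1$ be minimal with $(2^{r_l}-1)\sigma\ge\alpha_l$. This number is bounded in terms of $\sigma$. For a sufficiently large constant $T$, Lemma 3.2 provides a partner $j<l$ and a relay with $2r_l-1$ blocks. We take the odd blocks in $x^l\setminus x^j$ and the even blocks in $x^j\setminus x^l$, and proceed as follows.

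- Partition $I_l$ into $r_l$ consecutive pieces. Piece $t$ has length $2^{t-1}\sigma$, except that the last piece may be shorter. Apply move $2t-1$ on piece $t$.
- At the beginning of $I_j$, take $r_l-1$ consecutive pieces, where piece $t$ has length $2^{t-1}\sigma$. They fit because $(2^{r_l-1}-1)\sigma<\alpha_l\le\alpha_j$. Apply move $2t$ on piece $t$.

Moves of different relays concern disjoint items, so they can be superimposed. Finally, add a *reserve plan* with multiplier $\sigma$, which consists of the blocks of all relays.

The reserve plan is feasible by Lemma 3.2. No move increases a weight, and if $J_l\ne\emptyset$, then every point of $I_l$ undergoes a move that saves at least $w(J_l)$. Hence all resulting sets are plans.

We claim that no item loses coverage. Only items in blocks are affected. An item of $D_{2t-1}$ loses at most $2^{t-1}\sigma$ on $I_l$. It is added to the reserve plan and to the first $t-1$ pieces of $I_j$, which gains

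$$\sigma+(2^{t-1}-1)\sigma=2^{t-1}\sigma.$$

An item of $D_{2t}$ loses $2^{t-1}\sigma$ on $I_j$. It gains the same amount on piece $t$ of $I_l$, which has full length because $t<r_l$. This proves the claim.

The multipliers sum to $1+\sigma$. By (1), the value of the list is at least

$$\frac{1-\epsilon}{(1+\epsilon)(1+\sigma)}\,\mathrm{OPT}_k .$$

Relay $l$ introduces at most $2(r_l-1)$ cut points, and each cut point adds at most one plan. By the minimality of $r_l$ and the concavity of the logarithm, the number of cut points is at most

$$2\sum_{l=1}^k\log_2\Big(1+\frac{\alpha_l}{\sigma}\Big)\le2\Lambda(k,\sigma).$$

For the first statement, choose $\sigma<\delta$ so close to $\delta$ that $\lfloor2\Lambda(k,\sigma)\rfloor=\lfloor2\Lambda(k,\delta)\rfloor$, and then choose $\epsilon$ small enough.

For the second statement, set $\sigma=1/2$. We have $J_1=\emptyset$ and $\alpha_l\le1/2$ for $l\ge2$. Thus every $r_l$ equals $1$, and the reserve plan is the only spare plan. □

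Since $\Lambda(k,\delta)\le1/(\delta\ln2)$, a number $O(1/\delta)$ of spare plans suffices for every fixed $k$.

### 3.3 The Case k = 2

For two plans we can use the relay more economically. Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

**Theorem 3.4.** *For $k=2$ and all fixed $s\ge1$ and $\epsilon>0$, there is an $\big(s,\,1-\frac1{2F_{s+2}-1}-\epsilon\big)$-algorithm. For $s=1,2,3$ the ratios are $2/3-\epsilon$, $4/5-\epsilon$ and $8/9-\epsilon$.*

*Proof.* Let $\alpha_1\ge\alpha_2$ and round an optimal vertex. Write $J=J_2$, $x=x^1$ and $x'=x^2\setminus J$. Then $x$ and $x'$ are plans, and both are disjoint from $J$. If $J=\emptyset$, we return them.

Otherwise, take a relay with $s-1$ blocks, the odd ones in $x\setminus x'$ and the even ones in $x'\setminus x$. Let $u^0$ consist of all blocks and $J$. For $1\le t<s$, obtain $u^t$ by applying move $t$ to $x$ if $t$ is odd, or to $x'$ if $t$ is even, and then adding $J$. These sets are plans by Lemmas 3.1 and 3.2.

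Set $\sigma=\alpha_2/(F_{s+2}-1)$ and give $u^t$ the multiplier $F_{t+1}\sigma$. These multipliers sum to $\alpha_2$, so the items of $J$ have their original coverage. For each $t\ge1$, subtract the multiplier of $u^t$ from that of the plan it was obtained from. The remaining multipliers of $x$ and $x'$ are nonnegative.

An item of $D_t$ loses the coverage $F_{t+1}\sigma$. It gains

$$\sigma\Big(1+\sum_{1\le v<t,\ t-v\text{ odd}}F_{v+1}\Big)=F_{t+1}\sigma,$$

where the identity follows by induction from $t-2$ to $t$. We have thus preserved the coverage with $s+2$ plans whose multipliers sum to $1+\sigma$. The claim follows from (1) and $\alpha_2\le1/2$. □

| Plan | Multiplier | Rest of $x\setminus x'$ | Rest of $x'\setminus x$ | $D_1$ | $D_2$ | $J$ |
|---|---|---|---|---|---|---|
| $u^0$ | $1/8$ | | | • | • | • |
| $u^1$ | $1/8$ | • | | | • | • |
| $u^2$ | $2/8$ | | • | | | • |
| $x$ | $3/8$ | • | | • | | |
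| $x'$ | $2/8$ | | • | | • | |

Table 1: The construction for $s=3$ and $\alpha_1=\alpha_2=1/2$. Every column has coverage $1/2$, and the multipliers sum to $9/8$.

Section 4 shows that the first three ratios are optimal. One might expect the Fibonacci pattern to be optimal for every $s$, but it is not. Either there are few promising partial solutions, and we can enumerate them, or there are so many that a faster relay exists among them.

**Theorem 3.5.** *For $k=2$ and every fixed $s\ge1$, there is an $(s,\,1-8s2^{-s})$-algorithm.*

*Proof.* Set $m=\lceil\log_2(2s)\rceil$ and $r=s+1-m$. Then $2^{2-r}<8s2^{-s}$, so the claim is trivial unless $r\ge2$. Let $C=2^{r+1}qm$.

Let $R$ be the total reward of the fixed items. By (F2), the integral solution of Lemma 2.2 has value in $[R,(n+1)R]$. By trying all targets $(1+\epsilon)^tR$ in this range, we may assume that we know a number $V\ge\mathrm{OPT}_2/(1+\epsilon)^2$ that this solution attains or exceeds.

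For $h=0,\dots,n$, let $S_h$ be the set of choices of options for items $1,\dots,h$ that extend to a solution of (LP) of value at least $V$. We compute $S_h$ from $S_{h-1}$ by solving at most $4|S_{h-1}|$ linear programs. If $|S_h|\le(n+1)^{2C}$ throughout, then a member of $S_n$ gives two plans of value at least $V$.

Otherwise, stop at the first $h$ that violates this bound. One of the two plans, which we number second, has more than $(n+1)^C$ different restrictions to $[h]$ among the members of $S_h$. By the Sauer–Shelah lemma [12], a family of more than $\sum_{i<C}\binom ni$ subsets of $[n]$ shatters a set of size $C$, that is, it has all $2^C$ possible intersections with it. We find such a set by enumeration. Inside it, we choose $D_0<D_1<\dots<D_r$ with $|D_t|=2^{r-t}qm$.

For each residue $\nu$ modulo $m$, choose a member of $S_h$ whose second plan contains the blocks $D_t$ with $t\equiv\nu$ and is disjoint from all other blocks. Extend it to a vertex of (LP) of value at least $V$, and apply Lemma 2.3. This yields a plan $x^{1,\nu}$ and a set $x^{2,\nu}$ that becomes a plan when a set $J^\nu$ is removed. The items of $J^\nu$ are fractional, so they come after $h$. Hence $D_1,\dots,D_r$ is a relay for $\bigcup_\nu J^\nu$.

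Let $u^0=D_1\cup\dots\cup D_r$. For $t\ge1$, obtain $u^t$ by applying move $t$ to $x^{2,\nu}$ with $\nu\equiv t$. These sets are plans by Lemma 3.1, where $D_0$ provides the bound for $u^0$. Define

$$\gamma_t=1+\sum_{1\le v<t,\ v\not\equiv t}\gamma_v,\qquad \sigma=\frac{\alpha_2}{\sum_{t=1}^r\gamma_t},\qquad \lambda_\nu=\frac{\sum_{1\le t\le r,\ t\equiv\nu}\gamma_t}{\sum_{t=1}^r\gamma_t}.$$

Give the plans $u^0$, $u^t$ and $x^{1,\nu}$ the multipliers $\sigma$, $\gamma_t\sigma$ and $\alpha_1\lambda_\nu$, respectively. There are $1+r+m=s+2$ plans, and their multipliers sum to $1+\sigma$. By the definition of $\gamma_t$, the coverage that $D_t$ loses in move $t$ is restored by $u^0$ and the earlier moves of other residues. The coverage is therefore at least

$$\sum_\nu\lambda_\nu\big(\alpha_1x^{1,\nu}+\alpha_2x^{2,\nu}\big).$$

By concavity of $\Phi$, the list has value at least $(1-\epsilon)V/(1+\sigma)$.

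It remains to bound $\sigma$. Let $G_t=1+\gamma_1+\dots+\gamma_t$. Since $\gamma_t\le G_{t-1}$, we have $G_t\le2^t$. All terms omitted from $\gamma_t$ have index at most $t-m$, so $G_t\ge2G_{t-1}-2^{t-m}$. It follows that $G_r\ge2^r(1-r2^{-m})\ge2^{r-1}$. Thus $\sigma\le1/(G_r-1)\le2^{2-r}<8s2^{-s}$, and a sufficiently small $\epsilon$ completes the proof. □

## 4 Complexity Results

In all reductions, every item has a *demand* $b_i>0$, and we set $c_i=d_i=1/b_i$ and $\Gamma=n-1$. Then $\Phi(z)=\min_iz_i/b_i$. By (1), the value of a list is the reciprocal of the least sum of multipliers whose coverage meets all demands. It is $0$ if some item lies in no plan.

A *blocker* is an item of weight $W$ whose demand is a small rational constant $\eta>0$. In a list of positive value, every blocker occupies a plan of its own.

### 4.1 The Number of Spare Plans

**Theorem 4.1.** *Assume $\mathsf P\ne\mathsf{NP}$. If $m$ is an integer with $1\le m\le k/2$ and $2m\delta<1$, then*

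$$s(k,\delta)\ \ge\ m\cdot\max\Big\{1,\ \log_3\Big(1+\frac1{2m\delta}\Big)-2\Big\}.$$

*Proof.* We reduce from monotone 2-in-4-SAT, which is NP-complete by Schaefer's theorem [13]. An instance consists of $M$ clauses, each a quadruple of variables. We seek a set of variables that meets every clause exactly twice, counted with multiplicity. We may assume that every variable occurs.

Give each variable the weight $5^{M-e}$ for each of its occurrences in clause $e$, and let $H=2\sum_{e=1}^M5^{M-e}$. The total weight is $2H$. The base-5 digits of the weight of a set count its intersections with the clauses. Hence a set is a solution if and only if it weighs $H$. A lighter set has a first clause that it does not meet exactly twice, and it meets this clause at most once. We say that it *deviates* there.

Set $Q=2H+1$ and $W=2Q^m$. For $g\in[m]$, create a copy of the variables with all weights multiplied by $Q^{m-g}$ and with demand $2g-1$. The copies after copy $g$ weigh $Q^{m-g}-1$ in total. Also create a *filler* $f_g$ with demand $2$ and weight $W-C_g$, where

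$$C_g=(H+1)Q^{m-g}-1.$$

Finally, add $k-2m$ blockers.

Since $C_g<Q^{m-g+1}\le W/2$, no plan contains two fillers. A plan containing $f_g$ contains no item of an earlier copy, and its part in copy $g$ has unscaled weight at most $H$.

Suppose that the formula has a solution. For each $g$, form two plans that contain $f_g$ and all later copies. From copy $g$, one of them takes the solution and the other its complement. Give these plans multiplier $1$, and give each blocker a plan with multiplier $\eta$. All demands are met, so $\mathrm{OPT}_k\ge1/(2m+k\eta)$. Fix a rational $\Delta$ with $2m\delta<\Delta<1$. For sufficiently small $\eta$, an $(s,1/(1+\delta))$-algorithm returns a list of value at least $1/(2m+\Delta)$.

Now suppose that the formula has no solution, and consider any list of value at least $1/(2m+\Delta)$. Choose multipliers of sum at most $2m+\Delta$ that meet all demands. Let *group $g$* consist of the $K_g$ plans that contain $f_g$. Their multipliers sum to $2+\Delta_g$ with $\Delta_g\ge0$.

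Later groups contain no item of copy $g$. Thus the plans outside group $g$ give such an item a coverage of at most

$$2m+\Delta-(2+\Delta_g)-2(m-g)=2g-2+\Delta-\Delta_g .$$

Group $g$ must therefore give every item of copy $g$ a coverage of at least $1-\Delta+\Delta_g>0$. Each plan of the group holds less than half of the weight of this copy, so $K_g\ge3$.

Moreover, each plan of the group deviates at some clause in copy $g$. Let $A_e$ be the sum of the multipliers of those that deviate at clause $e$, and let $B_e=\sum_{e'<e}A_{e'}$. Plans that deviate before, at and after $e$ meet clause $e$ at most four times, at most once and exactly twice, respectively. Summing the coverage over the four positions of the clause gives

$$4(1-\Delta+\Delta_g)\le2(2+\Delta_g)-A_e+2B_e .$$

Hence $A_e\le4\Delta+2B_e$, or equivalently

$$2\Delta+B_{e+1}\le3\,(2\Delta+B_e).$$

We have $B_1=0$ and $B_{M+1}\ge2$, and at most $K_g$ of the numbers $A_e$ are positive. It follows that $2\Delta+2\le3^{K_g}\cdot2\Delta$, that is, $K_g\ge\log_3(1+1/\Delta)$.

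Counting the blockers, the list has at least $k+m\max\{1,\log_3(1+1/\Delta)-2\}$ plans. An algorithm that uses fewer plans would thus decide the formula through the value of its list. Letting $\Delta$ decrease to $2m\delta$ proves the theorem. □

### 4.2 Few Spare Plans

For the exact thresholds we need a gap in the possible values of small covering programs. Its proof is deferred to the appendix.

**Lemma 4.2.** *Let $B$ be a 0/1-matrix with $K$ columns such that $t=\min\{\mathbf 1^Ta: Ba\ge\mathbf 1,\ a\ge0\}$ is finite and larger than $2$. Then $K\ge3$. For $K=3,4,5$ we have $t\ge3$, $t\ge5/2$ and $t\ge9/4$, respectively.*

**Theorem 4.3.** *Assume $\mathsf P\ne\mathsf{NP}$ and let $k\ge2$. For $s=0,1,2,3$ there is no $(s,\beta)$-algorithm with a constant $\beta$ larger than $0$, $2/3$, $4/5$ and $8/9$, respectively.*

*Proof.* We extend the reduction from the partition problem in [3, Theorem 5.10]. The given numbers become items of demand $1$, the capacity $W$ is half of their sum, and we add $k-2$ blockers. For a yes-instance, $\mathrm{OPT}_k\ge1/(2+k\eta)$.

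For a no-instance, consider a list of at most $k+s$ plans with positive value. At most $s+2$ of its plans contain no blocker, and each of these weighs less than $W$. They must cover items of total weight $2W$, so their multipliers must sum to more than $2$. By Lemma 4.2, this is impossible for $s=0$. For $s=1,2,3$, the lemma bounds the value of the list by $1/3$, $2/5$ and $4/9$. For sufficiently small $\eta$, an algorithm with a larger ratio than stated distinguishes the two cases. □

We can now combine the bounds.

**Theorem 4.4.** *Assume $\mathsf P\ne\mathsf{NP}$. For every fixed $k\ge2$ and $\delta\in(0,1]$,*

$$\frac1{15}\,k\log_2\Big(1+\frac1{k\delta}\Big)\ \le\ s(k,\delta)\ \le\ 2k\log_2\Big(1+\frac1{k\delta}\Big)+1 .$$

*With one spare plan, the supremum of the achievable ratios is $2/3$ for every fixed $k\ge2$. For $k=2$, it is $4/5$ with two spare plans and $8/9$ with three.*

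*Proof.* By Theorems 3.3, 3.4 and 4.3, only the first inequality remains. Write $\Lambda=\Lambda(k,\delta)$ and recall that $\Lambda\le1/(\delta\ln2)$.

*Case 1: $\delta>1/4$.* Then $\Lambda<6$, and $s(k,\delta)\ge1$ by Theorem 4.3.

*Case 2: $1\le\lfloor1/(4\delta)\rfloor\le k/2$.* Theorem 4.1 with $m=\lfloor1/(4\delta)\rfloor$ gives $s(k,\delta)\ge m\ge1/(8\delta)\ge\Lambda/12$.

*Case 3: $\lfloor1/(4\delta)\rfloor>k/2$.* Take $m=\lfloor k/2\rfloor\ge k/3$. Since $\max\{1,L-2\}\ge L/3$ for all $L$, Theorem 4.1 gives

$$s(k,\delta)\ge\frac k9\log_3\Big(1+\frac1{k\delta}\Big)\ge\frac{\Lambda}{15}.\qquad\square$$

## 5 Conclusions and Future Research

For fixed $k$, a single spare plan removes the inapproximability of the $k$-adaptable knapsack problem. Theorem 4.4 shows two regimes for further spare plans. Up to about $k$ of them, the unavoidable loss is inversely proportional to their number $s$. Beyond that, it decreases exponentially in $s/k$.

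We have not determined the exact threshold for $k=2$ and $s\ge4$, or for $k\ge3$ and $s\ge2$. For $k=2$ and $\delta\to0$, Theorems 3.5 and 4.1 place $s(2,\delta)$ between $\log_3(1/\delta)-O(1)$ and $(1+o(1))\log_2(1/\delta)$, and the correct base is open. Our algorithms also rely on $k$ being fixed. It would be interesting to know how many spare plans are needed when $k$ is part of the input.

## Appendix

**Proof of Lemma 4.2:**

*Proof.* The vector $a=\mathbf 1$ is feasible, so $K\ge t>2$.

Take an optimal vertex, and let $a\in\mathbb R^r$ be the vector of its positive entries. There is a nonsingular $r\times r$ submatrix $B'$ of $B$ with $B'a=\mathbf 1$. Let $N=|\det B'|$. By Cramer's rule, $Na$ is integral, so $t-2$ is a positive multiple of $1/N$.

The largest determinants of 0/1-matrices of orders $1,2,3,4,5$ are $1,1,2,3,5$ (see [14]). Hence the claimed bounds can fail only if

$$t=2+\frac1N\qquad\text{and}\qquad(r,N)\in\{(3,2),(4,3),(5,5)\}.$$

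Assume that this is the case. Let $Z$ be the $r\times(r+1)$ matrix with entries $\pm1$ whose first column is $\mathbf 1$ and whose other columns form $\mathbf 1\mathbf 1^T-2B'$. The integral vector $v=(-1,Na)$ satisfies $Zv=0$, and its entries sum to $2N$.

Adding a row of ones to $Z$ gives a square matrix with determinant $\pm2^rN$. The distance of this row from the row space of $Z$ is $2N/\|v\|$. Therefore

$$\det(ZZ^T)=4^{r-1}\|v\|^2 .$$

The $r$ integers $Na_j$ sum to $2N+1$. Thus $\|v\|^2$ is at least $10$, $14$ and $26$ in the three cases, and $\det(ZZ^T)$ is at least $160$, $896$ and $6656$.

Hadamard's inequality gives $\det(ZZ^T)\le(r+1)^r$, which equals $64$ for $r=3$ and $625$ for $r=4$. This excludes the first two cases.

For $r=5$, three rows of $Z$ have the same parity of the number of negative entries. They have six entries each and are linearly independent, so their pairwise inner products are $\pm2$. Their Gram determinant is therefore at most $216-72+16=160$. Each of the other two rows multiplies the Gram determinant by at most $6$. Hence $\det(ZZ^T)\le5760<6656$, which excludes the last case. □
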